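\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algoruled,linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Maximizing Anonymity under a Suppression Budget:\\ Two Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A table is $k$-anonymous if each of its rows occurs at least $k$ times. Given a table and a bound on the number of entries that may be suppressed, we ask for the largest $k$ that can be reached. We determine the approximability of this problem, including the leading constant, in two settings. For tables with a fixed number $m\ge3$ of columns, the threshold is the central binomial coefficient $w=\binom{m}{\lfloor m/2\rfloor}$, up to an additive $O(m)$: factor $w+3m$ is achievable in polynomial time, while every factor below $w-1$ is NP-hard. For a fixed large $k$ and any number of columns, a randomized polynomial-time algorithm reaches anonymity $(1-o(1))k/\ln k$ with no more suppressions than an optimal $k$-anonymization, and improving the leading constant is NP-hard even on binary tables. This second algorithm applies to facility location with lower bounds and arbitrary non-metric connection costs.
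\end{abstract}

\section{Introduction}

Whoever releases a table of personal records must balance the protection of the individuals against the usefulness of the data. In the $k$-anonymity model \cite{SS}, entries are replaced with stars until every row is indistinguishable from $k-1$ others. Protection is measured by $k$, and damage by the number of stars.

The theoretical literature has fixed $k$ and minimized the damage. This is NP-hard \cite{MW}. It can be approximated within $O(k)$ \cite{Agg}, within the number $m$ of columns \cite{LY}, and within $O(\log k)$ if time exponential in $k$ or in $m$ is allowed \cite{GT,PS}. Bonizzoni, Della Vedova and Dondi \cite{BDD} singled out two restrictions that are common in practice, binary entries and few columns. They proved that both are APX-hard, the first for $k=3$ and the second for $k=4$ and $m=8$. Three columns were later shown to suffice \cite{BBDDP,CPS}, while the case $k=2$ is polynomial \cite{BW}.

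Thus an efficient algorithm that insists on anonymity $k$ must suppress more entries than necessary. In this paper we ask how much anonymity it must give up if it is not allowed to suppress more. Equivalently, the number of stars is bounded by a budget, and the anonymity is to be maximized. Maximizing privacy under a bound on information loss has been studied in the database literature \cite{GKKM}, with heuristics for multidimensional data. For the suppression model we know of no nontrivial approximation guarantee for large $k$, and the hardness results above only separate $k$ from $k-1$.

We answer the question for both restrictions considered in \cite{BDD}.
\begin{enumerate}
\item[(i)] \emph{Few columns.} Let $m\ge3$ be fixed and let $w=\binom{m}{\lfloor m/2\rfloor}$. The problem can be approximated within $w+3m$ (Theorem~\ref{thm:sweep}), and it is NP-hard to approximate within any factor below $w-1$ (Theorem~\ref{thm:columns}). For eight columns, the best factor lies between $69$ and $94$.
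\item[(ii)] \emph{Binary tables and fixed $k$.} With the budget of an optimal $k$-anonymization, one can reach anonymity $(1-o(1))k/\ln k$ over any alphabet (Theorem~\ref{thm:round}). Improving the leading constant is NP-hard already over the binary alphabet (Theorem~\ref{thm:binary}).
\end{enumerate}
The exponential factor in (i) is the price of meeting the budget exactly, and the hard instances have very large $k$. If the budget may be exceeded by a fraction $\varepsilon$, factor $3m/\varepsilon$ suffices (Remark~\ref{rem:slack}). The algorithm in (ii) assumes nothing like a triangle inequality. It is a bicriteria algorithm for the non-metric facility location problem with lower bounds, for which Chakaravarthy, Pandit and Sabharwal \cite[Section~4]{CPS} asked for approximation algorithms. For metric costs, bicriteria algorithms go back to \cite{GMM,KM}.

The main obstacle in (i) is that a row has $w$ projections on $\lfloor m/2\rfloor$ columns, and these overlap heavily, while a reduction needs them to behave as $w$ unrelated variables. We achieve this with a pseudorandomly colored Reed--Solomon code, and we decode solutions with the relative hypergraph removal lemma of Conlon, Fox and Zhao \cite{CFZ}. The problem that we embed is proved hard with the layered label cover of \cite{DGKR}, by an argument in the style of \cite{AGH,BWZ}; see \cite{GSS} for the related vertex cover problem in partite hypergraphs. The algorithm in (i) adds one step to a greedy scan of patterns, a heuristic used in \cite{BNN}. The algorithm in (ii) follows Alon and Wormald \cite{AW}, who combine the local lemma with Hall's theorem to find large star factors in regular graphs. Here we also need the optimal constant and no increase in cost. The lower bound in (ii) adapts the set cover constructions of \cite{Fei,FHKS,Tre}.

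Section~\ref{sec:pre} defines the problems. Sections~\ref{sec:sweep} and~\ref{sec:columns} prove the two bounds in (i), and Sections~\ref{sec:round} and~\ref{sec:binary} those in (ii).

\section{Preliminary Definitions}
\label{sec:pre}

We write $[a]=\{1,\dots,a\}$, and $x_S$ for the restriction of a vector $x$ to a set $S$ of coordinates. A \emph{table} $R$ is a multiset of $n$ rows of length $m$ over an alphabet $\Sigma$. A \emph{pattern} is a vector in $(\Sigma\cup\{*\})^m$, and its \emph{level} is its number of stars. A row \emph{matches} a pattern if they agree outside the stars.

A \emph{clustering} is a partition of $R$ into \emph{clusters}. The pattern of a cluster $P$ keeps the common value in each column that is constant on $P$, and has a star in every other column. If $d(P)$ is the level of this pattern, the \emph{cost} of the clustering is $\sum_P|P|\,d(P)$. Its \emph{anonymity} is the size of its smallest cluster. For $k\le n$, let $\opt_k(R)$ be the minimum cost of a clustering with anonymity at least $k$.

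\begin{Problem} Maximum Anonymity Problem (MAP).\\
\textbf{Input}: a table $R$ and a budget $B\ge0$.\\
\textbf{Output}: a clustering of $R$ of cost at most $B$.\\
\textbf{Goal}: to maximize the anonymity.
\end{Problem}

An algorithm has \emph{factor} $\rho$ if it respects the budget and reaches anonymity at least $\lfloor k/\rho\rfloor$, where $k$ is the optimum. MAP($m$) is the restriction to tables with $m$ columns. In $k$-MAP the number $k$ is fixed, it is promised that $B\ge\opt_k(R)$, and the factor is measured against this $k$. Its restriction to binary tables is $k$-MABP.

Splitting a cluster never increases the cost, which gives the following fact.

\begin{Proposition}[\cite{Agg}]
\label{prop:split}
A clustering of anonymity at least $h$ can be refined in polynomial time, at no extra cost, so that all clusters have between $h$ and $2h-1$ rows.
\end{Proposition}

Both our reductions start from \emph{label cover}. An instance is a bipartite graph $(U,V,E)$ with label sets $L_U,L_V$ and a map $\pi_{uv}:L_U\to L_V$ for each edge. A labeling of the vertices \emph{satisfies} $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$. The following version comes from $3$-coloring of $5$-regular graphs \cite{FHKS} by parallel repetition \cite{Raz}; see \cite[Section~2]{CKN} for this formulation.

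\begin{Proposition}
\label{prop:lc}
There is $\gamma>0$ such that, for each fixed $\ell\ge1$, it is NP-hard to distinguish the following cases for instances with $|L_U|=6^\ell$, $|L_V|=3^\ell$, all degrees in $U$ equal to $2^\ell$ and all degrees in $V$ equal to $5^\ell$.
\begin{itemize}
\item[] \emph{Yes:} there are $6^\ell$ labelings, each satisfying all edges, which together give every $u\in U$ every label exactly once.
\item[] \emph{No:} no labeling satisfies more than a fraction $2^{-\gamma\ell}$ of the edges.
\end{itemize}
\end{Proposition}

\section{Approximation of MAP($m$)}
\label{sec:sweep}

In this section and the next, $w=\binom{m}{\lfloor m/2\rfloor}$. Algorithm~\ref{alg:sweep} scans the patterns by increasing level. At each level it first opens all the very popular patterns simultaneously, and then proceeds greedily. A row is \emph{active} until it has been assigned to a pattern.

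\begin{algorithm}[ht]
\For{$s=0,\dots,m$}{
$\mathcal P_s\gets$ the patterns of level $s$ matched by at least $wh$ active rows\;
assign each active row that matches a pattern of $\mathcal P_s$ to one such pattern, so that every pattern of $\mathcal P_s$ gets at least $h$ rows\;
\While{a pattern of level $s$ is matched by at least $h$ active rows}{assign all those rows to it\;}
}
form one cluster for each pattern that received rows, and apply Proposition~\ref{prop:split}\;
add all rows that are still active to one of the clusters\;
\caption{Sweep($R,h$), for $1\le h\le n$}
\label{alg:sweep}
\end{algorithm}

A row matches at most $w$ patterns of each level. Hence any $j$ patterns of $\mathcal P_s$ are matched, in total, by at least $jh$ active rows, and line~3 can be carried out by Hall's theorem. Fewer than $h$ rows are active after round $m$, so some cluster exists when the last line is reached. The output has anonymity at least $h$. Only $2^mn$ patterns are relevant, so the time is polynomial in $n$ and $2^m$.

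\begin{Lemma}
\label{lem:sweep}
If $(w+3m)h\le k\le n$, then the output of Sweep($R,h$) has cost at most $\opt_k(R)$.
\end{Lemma}
\begin{proof}
Let $u(x)$ be the round in which row $x$ is assigned, with $u(x)=m$ if it stays active. The output costs at most $\sum_xu(x)$, plus at most $2mh$ if some row stays active.

Let $P$ be a cluster of an optimal clustering of anonymity at least $k$, and let $s=d(P)$. If the pattern of $P$ is in $\mathcal P_s$, then all rows of $P$ are assigned by round $s$, so $\sum_{x\in P}u(x)\le s|P|$.

Otherwise fewer than $wh$ rows of $P$ are active when round $s$ begins, so at least $3mh$ rows of $P$ have $u(x)\le s-1$. Moreover, fewer than $h$ rows of $P$ are active when the round ends. Therefore
\[
\sum_{x\in P}u(x)\le s|P|-3mh+mh=s|P|-2mh .
\]
If some row stays active, its optimal cluster is of this second kind, and the saving of that cluster pays for the extra $2mh$.
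\end{proof}

We run the algorithm for every $h$, and return the best clustering within the budget, or the clustering into singletons if there is none.

\begin{Theorem}
\label{thm:sweep}
MAP($m$) can be approximated within factor $\binom{m}{\lfloor m/2\rfloor}+3m$ in time polynomial in $n$ and $2^m$.
\end{Theorem}

\begin{Remark}
\label{rem:slack}
Without lines 2 and 3, the output costs at most $(1+3mh/k)\,\opt_k(R)$ for all $h\le k\le n$.
\end{Remark}

Indeed, the rows of an optimal cluster of level $0$ are all assigned in round $0$. Any other optimal cluster costs at least $k$, and the argument above charges it at most $mh+2mh$ more.

\section{Inapproximability of MAP($m$)}
\label{sec:columns}

We first outline the reduction. Let $t=\lfloor m/2\rfloor$. The budget will force every cluster to keep exactly $t$ columns. Most rows belong to large groups, and a group can be clustered with anonymity $k$ by keeping any one of the $w$ sets of $t$ columns. A few further rows encode clauses, and each of them must join a cluster of some group. In the No case, they force some group to be divided into $w-1$ times as many clusters as intended. The following problem isolates these choices.

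\begin{Definition}
A \emph{block system} consists of a set $\cT$ of $w$ \emph{types}, a set $\cB$ of \emph{blocks}, each either \emph{real} or \emph{null}, and a set of \emph{clauses}. Each block $b$ has one Boolean variable $(b,S)$ of each type $S$. A clause is a family $(b_S)_{S\in\cT}$ of blocks, and it is satisfied if some variable $(b_S,S)$ is $1$. The \emph{degree} of the system is the largest number of clauses in which a block occurs.

An assignment is \emph{exact} if every real block has exactly one variable equal to $1$ and every null block has none. A block is \emph{overloaded} if it is real and at least $w-1$ of its variables are $1$, or if it is null and at least one is $1$.
\end{Definition}

\begin{Lemma}
\label{lem:blocks}
For each $w\ge3$ there are $\beta>0$ and $\Delta$ such that it is NP-hard to distinguish the following cases for block systems of degree at most $\Delta$.
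\begin{itemize}
\item[] \emph{Yes:} some exact assignment satisfies all clauses.
\item[] \emph{No:} every assignment that satisfies all clauses overloads more than $\beta|\cB|$ blocks.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\cT=[w]$, and take an instance from Proposition~\ref{prop:lc} with $2^{-\gamma\ell}<1/(2w^4)$. For $j\in[w-1]$, the \emph{nodes} of layer $j$ are the tuples in $V^{j-1}\times U^{w-1-j}$, with label set $\Lambda_j=L_V^{j-1}\times L_U^{w-1-j}$. A sequence of $w-2$ edges defines a \emph{chain} $v_1,\dots,v_{w-1}$, where $v_j$ lists the endpoints in $V$ of the first $j-1$ edges and the endpoints in $U$ of the others. For $i\le j$, applying the maps of the edges $i,\dots,j-1$ in their coordinates gives a map $\pi_{ij}:\Lambda_i\to\Lambda_j$. Notice that $\pi_{1j}=\pi_{ij}\circ\pi_{1i}$.

A node of layer $j$ has a real block for each ordered partition $(X_1,\dots,X_w)$ of $\Lambda_j$, empty parts being allowed. It also has one null block, with $X_1=\dots=X_w=\emptyset$. We say that the variable of type $i$ of a block \emph{carries} $X_i$. For each chain and each $j\in[w-1]$ we include all clauses that consist of a variable of type $j$ at $v_1$, carrying some $X$, and for every $i\ne j$ a variable of type $i$ at $v_j$, carrying some $X_i$, such that
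\[
X\cup\pi_{1j}^{-1}\Bigl(\bigcup_{i\ne j}X_i\Bigr)=\Lambda_1 .
\]
The degree is bounded by a constant. In the Yes case, label the nodes coordinatewise with a satisfying labeling, and set a variable to $1$ when it carries a set containing the label of its node. This assignment is exact and satisfies all clauses.

Conversely, suppose that an assignment satisfies all clauses and overloads at most $\beta|\cB|$ blocks. Call a node \emph{good} if it has no overloaded block. Every layer has $\Omega(|\cB|)$ nodes, and a random chain meets it in a uniform node. So, for a small enough constant $\beta$, at least half of the chains have only good nodes.

Let $v$ be a good node of layer $j$. Call a set \emph{$i$-low} if it is carried by a variable of type $i$ at $v$ with value $0$. Because of the null block, $\emptyset$ is $i$-low for every $i$. Consider the types $i\ne j$ in turn. Start with $X_i=\emptyset$, and move unused labels into $X_i$ one at a time, until $X_i$ is no longer $i$-low or no label is left. The $w-1$ sets cannot all end up not low, since together with the remaining labels they would define an overloaded block. Hence all labels are used, and at most $w-2$ sets are not low. Remove the last label from each of those sets, and call $Y(v)$ the set of removed labels. Then $|Y(v)|\le w-2$, every $X_i$ is $i$-low, and the $X_i$ cover $\Lambda_j\setminus Y(v)$. The clauses now imply that, in any chain through $v$, every variable of type $j$ at $v_1$ that carries $\pi_{1j}^{-1}(Y(v))$ is $1$.

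In a chain of good nodes, the $w-1$ sets $\pi_{1j}^{-1}(Y(v_j))$ therefore cannot be pairwise disjoint, since they would extend to a partition whose block is overloaded. So $\pi_{ij}(Y(v_i))$ meets $Y(v_j)$ for some $i<j$. Give each good node a random label from $Y(v)$ when this set is nonempty, and label the other nodes arbitrarily. For some outcome and some fixed $i<j$, the map $\pi_{ij}$ sends the label of $v_i$ to that of $v_j$ in at least a fraction $1/(2w^4)$ of the chains. Fix all edges except the $i$-th so that this fraction does not decrease. The $i$-th coordinates of the labels of $v_i$ and $v_j$ then define a labeling of $U$ and $V$ that satisfies at least this fraction of $E$. This is impossible in the No case.
\end{proof}

To embed a block system in $m$ columns we need two known results. A \emph{box} in $[A]^m$ is a product $Q=Q_1\times\dots\times Q_m$ with $|Q_j|=w$ for all $j$, and $Q_S$ is its projection on $S$.

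\begin{Proposition}[Erd\H{o}s \cite{Erd}]
\label{prop:box}
For all $m$, $w$ and $\theta>0$, if $A$ is large enough then every subset of $[A]^m$ of density at least $\theta$ contains a box.
\end{Proposition}

From now on, $\cT$ is the family of the $w$ subsets of $[m]$ of size $t$. Let $F$ be a finite set and $S\in\cT$. A subset of $F^S$ has \emph{complexity} at most $K$ if it is a Boolean combination of at most $K$ sets, each depending on at most $t-1$ coordinates. For $x^0,x^1\in F^m$ and $\omega\in\{0,1\}^S$, we write $x^\omega_S=(x^{\omega_j}_j)_{j\in S}$. All averages are uniform. The next statement is the special case that we need of the relative hypergraph removal lemma, with its asymptotic hypothesis written in finite form.

\begin{Proposition}[Conlon, Fox and Zhao {\cite[Theorem~2.12]{CFZ}}]
\label{prop:removal}
For all $m,t$ and $\xi>0$ there are $\eta_0>0$ and $K$ such that the following holds for every large enough finite set $F$. Let $0\le g_S\le\nu_S$ be functions on $F^S$, for $S\in\cT$. Suppose that
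\begin{enumerate}
\item every subproduct of $\prod_{S\in\cT}\prod_{\omega\in\{0,1\}^S}\nu_S(x^\omega_S)$ has average over $x^0,x^1$ within $\eta_0$ of $1$;
\item $\prod_{S}g_S(x_S)=0$ for all $x\in F^m$.
\end{enumerate}
Then there are sets $E_S\subseteq F^S$ of complexity at most $K$ such that no $x\in F^m$ has $x_S\in E_S$ for all $S$, and $\E[g_S\cdot(1-\mathbf 1_{E_S})]\le\xi$ for each $S$.
\end{Proposition}

We now fix the constants, all of which depend only on $m$. Take $\beta$ and $\Delta$ from Lemma~\ref{lem:blocks}, and take $A\ge w$ from Proposition~\ref{prop:box} with $\theta=\beta/(2w)$. Let $n_Q$ be the number of boxes, and put
\[
\Delta'=\Delta\,n_Q^{\,w}A^m,\qquad \xi=\frac{\beta}{4n_Qw^{t+1}\Delta'},\qquad r=\binom m{t-1}.
\]
Take $\eta_0$ and $K$ from Proposition~\ref{prop:removal}, and let $K'=w^{t+1}\Delta'K$. Choose a rational $\eta\in(0,\eta_0]$ with $2^{K'+1}\eta^{1/2^r}\le\beta/(4n_Q)$.

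Consider a block system with set of types $\cT$. A \emph{tag} is a pair $(b,Q)$ of a block and a box. Let $n_0$ be the least power of two that is at least the number of tags. We regard the tags as distinct \emph{colors} in $[n_0]$.

Let $\F$ be a field whose size $q\ge\max(m,n_0)$ is a large power of two. Let $\cC\subseteq\F^m$ be the Reed--Solomon code of dimension $t$, that is, the values at $m$ fixed points of the polynomials of degree less than $t$. For $S\in\cT$, every $x\in\F^S$ extends to a unique codeword $\ext(x)$, and this map is a linear bijection. For each of the $r$ sets $I\subseteq[m]$ of size $t-1$, fix a nonzero codeword $d_I$ that vanishes on $I$. We use two families of linear maps into $\cC$:
\begin{itemize}
\item the maps $(x^0,x^1)\mapsto\ext(x^\omega_S)$ on $\F^m\times\F^m$, one for each $S$ and $\omega$;
\item the maps $(y,a)\mapsto y+\sum_{I\in\mathcal I}a_Id_I$ on $\cC\times\F^r$, one for each collection $\mathcal I$ of sets $I$.
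\end{itemize}
In each family the maps are distinct and surjective. Given a coloring $\tau:\cC\to[n_0]$, let $\nu_z(y)=n_0$ if $\tau(y)=z$, and $\nu_z(y)=0$ otherwise.

\begin{Lemma}
\label{lem:color}
In time polynomial in $n_0$ we can find $q$, bounded by a polynomial in $n_0$, and a coloring $\tau$ with the following property. For all distinct maps $\psi_1,\dots,\psi_j$ from one of the two families and all colors $z_1,\dots,z_j$, the average of $\prod_i\nu_{z_i}\circ\psi_i$ is within $\eta$ of $1$.
\end{Lemma}
\begin{proof}
Let the constant $r_0$ bound the size of both families. Identify $\cC$ with the field of size $q^t$, evaluate a random polynomial of degree less than $2r_0$, and keep $\log_2n_0$ bits of the value. This gives uniform, $2r_0$-wise independent colors.

Fix the maps and the colors, let $G=\prod_i\nu_{z_i}\circ\psi_i$, and let $Z$ be its average. For two independent uniform points $p,p'$ of the domain, the $2j$ codewords $\psi_i(p),\psi_i(p')$ are distinct except with probability at most $2r_0^2/q$. When they are distinct, $(G(p)-1)(G(p')-1)$ has mean $0$ over $\tau$. Hence $\E_\tau(Z-1)^2\le2r_0^2n_0^{2r_0}/q$. There are at most $2(n_0+1)^{r_0}$ conditions. By Chebyshev's inequality, some $\tau$ meets them all once $q$ exceeds a fixed polynomial in $n_0$. We find it by testing all $q^{2r_0t}$ polynomials.
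\end{proof}

The table $R$ has alphabet $\F\times[A]$. We write a row as $(x,\alpha)$, with $x\in\F^m$ and $\alpha\in[A]^m$, its $j$-th entry being $(x_j,\alpha_j)$. Let $N_0=(qA)^m$, and let $M\ge w^2N_0$ be an integer. There are two kinds of rows.
\begin{itemize}
\item For each codeword $y$ whose color is a tag $(b,Q)$ with $b$ real, and for each $\alpha\in Q$, there are $M$ copies of $(y,\alpha)$. These are the \emph{bulk rows} of $y$.
\item There is one \emph{clause row} $(x,\alpha)$ whenever the colors of the codewords $\ext(x_S)$, $S\in\cT$, are tags $(b_S,Q^S)$ such that $(b_S)_S$ is a clause and $\alpha_S\in(Q^S)_S$ for all $S$.
\end{itemize}
There are at most $N_0$ clause rows. We set $k=Mw^{m-t}$ and $B=(m-t)|R|$. For $y\in\cC$, $S\in\cT$ and $\sigma\in[A]^S$, let $\langle y,S,\sigma\rangle$ be the pattern with entries $(y_j,\sigma_j)$ on $S$ and stars elsewhere. Every pattern of level $m-t$ has this form for exactly one $y$, and we say that it \emph{belongs} to $y$. The only bulk rows that can match it are those of $y$.

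\begin{Lemma}
\label{lem:yes}
In the Yes case, $R$ has a clustering of cost at most $B$ and anonymity at least $k$.
\end{Lemma}
\begin{proof}
Take an exact assignment satisfying all clauses. Let $y$ have color $(b,Q)$ with $b$ real, and let $S$ be the type for which $(b,S)$ is $1$. Divide the bulk rows of $y$ among the patterns $\langle y,S,\sigma\rangle$, $\sigma\in Q_S$, each of which gets $k$ rows. For a clause row $(x,\alpha)$, some variable $(b_S,S)$ is $1$. Then $\langle\ext(x_S),S,\alpha_S\rangle$ is one of these patterns, and we add the row to its cluster. Every row loses at most $m-t$ entries.
\end{proof}

For the converse, fix a clustering of cost at most $B$ and anonymity $h>(k+N_0)/(w-1)$. Call a pattern \emph{used} if it is the pattern of a cluster.

\begin{Lemma}
\label{lem:used}
Every used pattern has level $m-t$. If $y$ has color $(b,Q)$, then fewer than $(w-1)w^t$ used patterns belong to $y$, and none does if $b$ is null.
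\end{Lemma}
\begin{proof}
At most $k/w+N_0\le k/(w-1)<h$ rows agree on any $t+1$ columns. So every cluster has level at least $m-t$, and the budget forces equality. The clusters whose patterns belong to $y$ contain at most $kw^t+N_0$ rows in total, so there are fewer than $(w-1)w^t$ of them. If $b$ is null they contain at most $N_0<h$ rows, so there are none.
\end{proof}

The clustering may treat two codewords of the same color quite differently, and a codeword carries information only about its own block. The next lemma uses the removal lemma to extend the information on each block to all codewords. A single codeword then gives values to all blocks at once.

\begin{Lemma}
\label{lem:no}
Some assignment satisfies all clauses and overloads at most $\beta|\cB|$ blocks.
\end{Lemma}
\begin{proof}
A \emph{slot} of the tag $(b,Q)$ is a quadruple $s=(b,Q,S,\sigma)$ with $S\in\cT$ and $\sigma\in Q_S$. Each tag has $w^{t+1}$ slots. For $x\in\F^S$, let $g_s(x)=n_0$ if $\ext(x)$ has color $(b,Q)$ and $\langle\ext(x),S,\sigma\rangle$ is not used, and let $g_s(x)=0$ otherwise. Thus $g_s\le\nu_{(b,Q)}\circ\ext$.

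\emph{Step 1: removal.} A \emph{slot clause} is a family of slots $s_S=(b_S,Q^S,S,\alpha_S)$, $S\in\cT$, where $(b_S)_S$ is a clause and $\alpha\in[A]^m$. A slot lies in at most $\Delta'$ slot clauses. For each slot clause, $\prod_Sg_{s_S}(x_S)=0$ for all $x\in\F^m$, since otherwise $(x,\alpha)$ would be a clause row matching no used pattern. By Lemma~\ref{lem:color} for the first family, Proposition~\ref{prop:removal} applies and gives a set for each slot of the slot clause. Let $E_s\subseteq\F^S$ be the intersection of all the sets obtained for the slot $s$. It has complexity at most $\Delta'K$, and
\begin{equation}
\label{eq:small}
\E[g_s\cdot(1-\mathbf 1_{E_s})]\le\Delta'\xi .
\end{equation}
For a codeword $y$ of \emph{any} color, call $s$ \emph{closed at $y$} if $y_S\in E_s$, and \emph{open at $y$} otherwise. By construction, at every codeword each slot clause has an open slot.

\emph{Step 2: choosing a codeword.} A tag $z=(b,Q)$ \emph{fails at $y$} if $b$ is real and at least $(w-1)w^t$ slots of $z$ are open at $y$, or if $b$ is null and some slot of $z$ is open at $y$. Let $D_z$ be the set of codewords at which $z$ fails. If $y\in D_z$ has color $z$, then by Lemma~\ref{lem:used} some slot $(b,Q,S,\sigma)$ is open at $y$ although $\langle y,S,\sigma\rangle$ is not used. Summing \eqref{eq:small} over the slots of $z$, we get
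\begin{equation}
\label{eq:own}
\E[\nu_z\mathbf 1_{D_z}]\le w^{t+1}\Delta'\xi=\frac{\beta}{4n_Q}.
\end{equation}

The set $D_z$ is a Boolean combination of at most $K'$ sets, each depending on at most $t-1$ coordinates. So $\mathbf 1_{D_z}$ is a sum of at most $2^{K'}$ products $\prod_If_I$, where $f_I:\cC\to\{0,1\}$ depends only on $y_I$. In particular, $f_I$ is invariant under adding multiples of $d_I$. For any real function $G$ on $\cC$, this invariance and the Cauchy--Schwarz inequality give
\[
|\E_yf_I(y)G(y)|^2\le\E_{a\in\F}\,\E_y\,G(y)G(y+ad_I).
\]
For $J\neq I$, the function $f_J(y)f_J(y+ad_I)$ is again Boolean and invariant along $d_J$. We can thus repeat this step for all $r$ sets $I$, and obtain
\[
\Bigl|\E\Bigl[(\nu_z-1)\prod_If_I\Bigr]\Bigr|^{2^r}
\le\E_{y,a}\prod_{\mathcal I}(\nu_z-1)\Bigl(y+\sum_{I\in\mathcal I}a_Id_I\Bigr)\le2^{2^r}\eta .
\]
For the last inequality, expand the product. By Lemma~\ref{lem:color} for the second family, each of the $2^{2^r}$ terms has average within $\eta$ of its sign, and the signs sum to zero. Together with \eqref{eq:own}, this shows that the density of $D_z$ in $\cC$ is at most
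\[
\frac{\beta}{4n_Q}+2^{K'+1}\eta^{1/2^r}\le\frac{\beta}{2n_Q}.
\]
Each block has $n_Q$ tags. So we can fix a codeword $y$ at which at most $\beta|\cB|/2$ blocks have a failing tag.

\emph{Step 3: choosing an assignment.} For $\alpha\in[A]^m$, set the variable $(b,S)$ to $0$ if some slot $(b,Q,S,\alpha_S)$ is closed at $y$, and to $1$ otherwise. Every clause is satisfied, for otherwise we would find a slot clause with all its slots closed.

Let $b$ be a block with no failing tag. If $b$ is null, all its slots are closed. Since every $\alpha$ lies in a box, all its variables are $0$. If $b$ is real, fix a type $S_0$ and consider the set of those $\alpha$ for which $(b,S)$ is $1$ for all $S\ne S_0$. If this set contained a box $Q$, then all the $(w-1)w^t$ slots of $(b,Q)$ with $S\neq S_0$ would be open, and this tag would fail. By Proposition~\ref{prop:box}, the set has density less than $\beta/(2w)$. Summing over $S_0$, a random $\alpha$ overloads $b$ with probability at most $\beta/2$. The expected number of overloaded blocks is therefore at most $\beta|\cB|$.
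\end{proof}

\begin{Theorem}
\label{thm:columns}
For every fixed $m\ge3$ and $1\le\rho<\binom{m}{\lfloor m/2\rfloor}-1$, it is NP-hard to approximate MAP($m$) within factor $\rho$.
\end{Theorem}
\begin{proof}
Take $M$ to be a large enough constant multiple of $N_0$, so that $\lfloor k/\rho\rfloor>(k+N_0)/(w-1)$. The table is built in deterministic polynomial time. In the Yes case of Lemma~\ref{lem:blocks}, the optimum is at least $k$ by Lemma~\ref{lem:yes}. In the No case, it is at most $(k+N_0)/(w-1)$ by Lemma~\ref{lem:no}.
\end{proof}

\section{Approximation of $k$-MAP}
\label{sec:round}

We solve a more general problem.

\begin{Problem} Lower-Bounded Assignment (LBA).\\
\textbf{Input}: $n$ clients, a set of facilities, an integer $k$, and a cost $c(x,i)\in\{0,\dots,W\}\cup\{\infty\}$ for each client $x$ and facility $i$.\\
\textbf{Output}: an assignment of every client to a facility, in which each facility receives either no client or at least $k$ clients.\\
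\textbf{Goal}: to minimize the total cost.
\end{Problem}

For a table, the clients are the rows and the facilities are the patterns. A row pays the level of a pattern that it matches, and $\infty$ for any other. It suffices to use either the at most $2^mn$ patterns matched by some row or, by Proposition~\ref{prop:split}, the $n^{O(k)}$ patterns of sets of fewer than $2k$ rows.

Assume that the optimum is finite and that $k$ is large. Put
\[
\lambda=\ln k,\qquad\varepsilon=\lambda^{-1},\qquad\delta=\lambda^{-1/3},\qquad\Lambda=\lambda^4 .
\]
We round a fractional solution in three steps, after which a client has about $k^2$, $\Lambda$ and $\lambda$ candidate facilities respectively. Each client then shifts a share $\delta$ to its cheapest candidate. The resulting gain exceeds all the rounding errors.

Consider the linear program that minimizes $\sum c(x,i)z_{xi}$, over the pairs of finite cost, subject to
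\[
\sum_iz_{xi}=1,\qquad0\le z_{xi}\le y_i,\qquad\sum_xz_{xi}=ky_i .
\]
Its value $\mathrm{LP}$ is at most the optimum, as we can take $y_i$ to be the number of clients of $i$ divided by $k$. A vector in $[0,1]^n$ with sum $k$ can be written in polynomial time as a convex combination of indicator vectors of $k$-sets. Applying this to $(z_{xi}/y_i)_x$ whenever $y_i>0$, we get a list of \emph{configurations}. A configuration $C$ is a set of $k$ clients with a facility and a weight $y_C$, and we write $c(x,C)$ for the cost of $x$ at that facility. We have $\sum_{C\ni x}y_C=1$ for every $x$, and $\sum_Cy_C\sum_{x\in C}c(x,C)=\mathrm{LP}$.

For each client $x$, sort its configurations by cost, and divide them into a \emph{cheap half} and an \emph{expensive half}, each of weight $1/2$. This may require replacing one configuration with two copies that share its weight. Subtract a median from all costs of $x$, so that the new costs $c'(x,C)$ are nonpositive on the cheap half and nonnegative on the expensive half. This shifts the costs of all assignments, including fractional ones, by the same amount. Let $\mathrm{LP}'$ be the shifted value of $\mathrm{LP}$.

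\begin{Lemma}
\label{lem:bf}
We can find in polynomial time a multiset $H_1$ of configurations that has $k^2/2\pm k$ members in each half of each client, and satisfies $k^{-2}\sum_{C\in H_1}\sum_{x\in C}c'(x,C)\le\mathrm{LP}'$.
\end{Lemma}
\begin{proof}
We round the numbers $k^2y_C$ up or down by the method of Beck and Fiala \cite{BF}. Each configuration lies in $k$ halves. So, as long as some number is fractional, the halves that contain more than $k$ fractional numbers are fewer than the fractional numbers. Hence some nonzero change of the fractional numbers preserves the sums of all these halves. Move along it, in a direction that does not increase the cost, until another number becomes an integer, and repeat. The sum of a half changes only when it has at most $k$ fractional numbers, so it changes by at most $k$.
\end{proof}

The other two steps use the local lemma in the following form.

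\begin{Proposition}[\cite{MT,HSS}]
\label{prop:lll}
Consider independent random bits and polynomially many bad events that can be tested in polynomial time, where the event $X$ depends on $v(X)\ge1$ bits. Suppose that, for some $\zeta\le1/2$ and for every bit, the sum of $\Pr[X]e^{2\zeta v(X)}$ over the bad events depending on that bit is at most $\zeta$. Then an outcome avoiding all bad events can be sampled in expected polynomial time. In the sampled outcome, any event depending on $s$ bits has at most $e^{2\zeta s}$ times its original probability.
\end{Proposition}

This is the theorem of Moser and Tardos, with the distributional bound of Haeupler, Saha and Srinivasan, for the weights $p_X=\Pr[X]e^{2\zeta v(X)}$. Indeed, the product of $1-p_X$ over the bad events that depend on any of $s$ given bits is at least $e^{-2\zeta s}$.

For a multiset $H_2$ of configurations, let $P_x$ and $N_x$ be the sums of $|c'(x,C)|/\Lambda$ over its members in the expensive half and in the cheap half of $x$, respectively. Define
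\[
\Phi(H_2)=\sum_x\bigl((1-2\varepsilon)P_x-(1+2\varepsilon)N_x\bigr).
\]

\begin{Lemma}
\label{lem:sparse}
We can sample in expected polynomial time a multiset $H_2\subseteq H_1$ that has $(1\pm\varepsilon)\Lambda/2$ members in each half of each client, so that $\E\,\Phi(H_2)\le\mathrm{LP}'$.
\end{Lemma}
\begin{proof}
Keep each member of $H_1$ with probability $p=\Lambda/k^2$. For each half, the bad event is that its size falls outside the stated range. It depends on at most $k^2$ bits and has probability $e^{-\Omega(\lambda^2)}$ by Chernoff's bound. Each bit affects $k$ bad events, so Proposition~\ref{prop:lll} applies with $\zeta=k^{-4}$. Using its last statement for both values of a bit, we see that each member is kept with probability $p\pm3\zeta$, which lies within $(1\pm\varepsilon)p$. Since $(1+\varepsilon)(1-2\varepsilon)\le1\le(1-\varepsilon)(1+2\varepsilon)$, the claim follows from Lemma~\ref{lem:bf}.
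\end{proof}

\begin{Lemma}
\label{lem:load}
Given $H_2$, we can sample in expected polynomial time a multiset $H_3\subseteq H_2$ with the following properties, where $n_x$ is the number of members of $H_3$ containing $x$.
\begin{enumerate}
\item $n_x\ge1$ for every client $x$.
\item $\frac1k\sum_{x\in C}n_x\le(1+O(\delta))\lambda$ for every $C\in H_2$.
\item For every $x$, the set of members of $H_3$ containing $x$ is within total variation distance $O(\lambda^{-8})$ of the one obtained by keeping each member of $H_2$ independently with probability $(1+\delta)\lambda/\Lambda$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Start from the independent choice in item 3, and let $\zeta=\lambda^{-12}$. The bad event $n_x=0$ has probability at most $e^{-(1+\delta)(1-\varepsilon)\lambda}=O(e^{-\delta\lambda}/k)$, and it depends on at most $2\Lambda$ bits. Each bit affects $k$ such events, so they contribute $O(e^{-\delta\lambda})\le\zeta/2$ to the sum in Proposition~\ref{prop:lll}.

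A single bad event for item 2 would depend on too many bits, so we divide it according to the size of the intersections. For $C\in H_2$ and $0\le j\le\log_2k$, let $\Gamma_j(C)$ consist of the members $C'$ of $H_2$ with $2^{-j-1}<|C\cap C'|/k\le2^{-j}$. As $\sum_{C'}|C\cap C'|/k\le(1+\varepsilon)\Lambda$, we have $|\Gamma_j(C)|\le4\Lambda2^j$. Let $Y_j$ be the sum of $|C\cap C'|/k$ over the kept members of $\Gamma_j(C)$. The bad event for $(C,j)$ is
\[
Y_j>(1+\delta)\E Y_j+\frac{\delta\lambda}{(j+1)^2}.
\]
The terms of $2^jY_j$ lie in $[0,1]$, so $\E(1+\delta)^{2^jY_j}\le\exp(\delta2^j\E Y_j)$. We also have $(1+\delta)\ln(1+\delta)\ge\delta$ and $\ln(1+\delta)\ge\delta/2$. By Markov's inequality, the event has probability at most $e^{-a_j/2}$, where $a_j=2^j\lambda^{1/3}/(j+1)^2$.

Since $j+1\le2\lambda$, we have $2\zeta|\Gamma_j(C)|\le a_j/4$. The relation $C'\in\Gamma_j(C)$ is symmetric, so each bit affects at most $4\Lambda2^j$ events with index $j$. As $a_j=\Omega((j+1)\lambda^{1/3})$, their total contribution is at most
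\[
\sum_j4\Lambda2^je^{-a_j/4}=e^{-\Omega(\lambda^{1/3})}\le\zeta/2 .
\]
Thus Proposition~\ref{prop:lll} applies, and item 1 holds. Item 2 holds because its left side equals $\sum_jY_j\le(1+\delta)^2(1+\varepsilon)\lambda+2\delta\lambda$. The distance in item 3 is at most $e^{4\zeta\Lambda}-1$.
\end{proof}

\begin{Theorem}
\label{thm:round}
Given an instance of LBA with finite optimum and large enough $k$, we can find, in expected time polynomial in its size and in $W$, an assignment whose cost is at most the optimum and in which every used facility receives at least
\[
\frac{k}{\ln k+O(\ln^{2/3}k)}
\]
clients. In particular, $k$-MAP has a randomized algorithm with factor $(1+o(1))\ln k$. Its expected time is polynomial for fixed $k$, and is polynomial in $n$ and $2^m$ when $k$ is part of the input.
\end{Theorem}
\begin{proof}
Let each client $x$ divide a share $1-\delta$ equally among the $n_x$ members of $H_3$ that contain it, and give the remaining share $\delta$ to the cheapest of them. By convexity and item 2 of Lemma~\ref{lem:load}, each $C\in H_3$ receives at least
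\[
(1-\delta)\sum_{x\in C}\frac1{n_x}\ge\frac{k}{(1+O(\delta))\lambda}.
\]
Let $h$ be the integer part of this bound. By integrality of minimum-cost flows, we can compute an integral assignment, of no larger cost, that uses only the facilities of $H_3$ and gives at least $h$ clients to each.

To bound the cost, fix $H_2$ and a client $x$. Suppose first that the members are kept independently, and count cost $0$ if $n_x=0$, which has probability at most $\varepsilon$. Conditioned on $n_x\ge1$, the average of $c'(x,C)$ over the kept members has, by symmetry, the same mean as its average over all members of $H_2$ containing $x$. Its expectation is therefore at most $P_x-N_x+O(\varepsilon)(P_x+N_x)$.

With probability at least $1-\varepsilon$ some cheap member is kept, and in that case the minimum of $c'(x,C)$ has mean at most $-2N_x/(1+\varepsilon)$. In the other case it has mean at most $3P_x$. So the expected shifted cost of $x$ in the fractional assignment is at most
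\[
(1-\delta)(P_x-N_x)-2\delta N_x+O(\varepsilon)(P_x+N_x)
=P_x-N_x-(\delta-O(\varepsilon))(P_x+N_x).
\]
This cost never exceeds $\Lambda(P_x+N_x)$ in absolute value. By item 3 of Lemma~\ref{lem:load}, passing to the true distribution changes its expectation by $O(\lambda^{-4})(P_x+N_x)$. Since $\varepsilon=o(\delta)$, the expected total is at most $\Phi(H_2)$.

Apply Lemma~\ref{lem:sparse} and undo the shift. The final cost is a nonnegative integer with expectation at most $\mathrm{LP}\le nW$. By Markov's inequality, it is less than $\mathrm{LP}+1$ with probability at least $1/(nW+1)$. We repeat until this happens. The cost is then at most the optimum, which is an integer not smaller than $\mathrm{LP}$.
\end{proof}

\section{Inapproximability of $k$-MABP}
\label{sec:binary}

We first build a set cover instance whose sets have small intersections. We then encode it in a binary table in which a cluster keeps the most columns when it lies inside a set. As before, $k$ is a large constant and $\lambda=\ln k$.

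\begin{Lemma}
\label{lem:sets}
There are an integer $k'\in[k,k+\lambda^{O(1)}]$ and a number $L\in[\lambda-O(\ln\lambda),\lambda]$ with the following property. Consider set systems on $N$ elements in which every set has $k'$ elements, every element lies in at most $k$ sets, and any two sets share at most $k'/\lambda^2$ elements. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \emph{Yes:} some subfamily partitions the elements.
\item[] \emph{No:} every family of at most $(L-2)N/k'$ sets leaves at least $N/k^2$ elements uncovered.
\end{itemize}
\end{Lemma}
\begin{proof}
Use Proposition~\ref{prop:lc} with the least $\ell$ such that $2^{-\gamma\ell}\le1/(4\lambda^4)$, so that $6^\ell=\lambda^{O(1)}$. Put
\[
q=5^\ell,\quad T=\lceil\lambda^2\rceil,\quad J=\Bigl\lceil\frac{k}{2^\ell T}\Bigr\rceil,\quad k'=2^\ell TJ,\quad L=\ln\frac{J}{3^\ell q}-1 .
\]
Call $Z\subseteq L_V\times\mathbb Z_q$ \emph{thin} if $|Z|\le qL$ and each label occurs in at most $q/\lambda$ pairs of $Z$. Since $1-a\ge e^{-a-a^2}$ for $0\le a\le1/2$, the graph of a random map $L_V\to\mathbb Z_q$ avoids a given thin set with probability at least $e^{-L-1}$. So $J$ independent maps all fail to avoid it with probability at most $e^{-3^\ell q}$. There are at most $2^{3^\ell q}$ thin sets, hence some list of $J$ maps contains an avoiding map for each of them. Fix such a list, and let $\Omega$ be the list of the $qJ$ maps obtained by adding a constant to one of its members.

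Number the neighbors of each $v\in V$ by $\mathbb Z_q$. The \emph{base system} has elements $V\times\Omega$ and sets indexed by $U\times L_U$. The set $(u,a)$ contains $(v,\omega)$ if $u$ is a neighbor of $v$ and its number is $\omega(\pi_{uv}(a))$. Each set has $2^\ell J$ elements, and each element lies in at most $6^\ell q\le k$ sets. A satisfying labeling selects sets that partition the elements. So, in the Yes case, the sets are divided into $6^\ell$ such partitions.

In the No case, consider a family of $s|U|$ base sets. For $v\in V$, let $Z_v$ consist of the pairs $(\pi_{uv}(a),\text{number of }u)$ over the members $(u,a)$ with $u$ adjacent to $v$. If all elements at $v$ are covered, then $Z_v$ is not thin. At most a fraction $s/L$ of the vertices $v$ have more than $qL$ members at their neighbors. Any other $v$ with $Z_v$ not thin has a label that is projected from more than $q/\lambda$ neighbors, and at least $q/(2\lambda)$ of these neighbors have at most $2\lambda^2$ members. Give $v$ that label, and give each $u$ the label of a random member at $u$, if there is one. In expectation this satisfies at least a fraction $1/(4\lambda^3)$ of the edges at $v$. Hence such vertices form a fraction at most $1/\lambda\le1/L$ of $V$. The fraction of uncovered elements is therefore at least
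\begin{equation}
\label{eq:uncovered}
\frac1{qJ}\Bigl(1-\frac{s+1}L\Bigr).
\end{equation}

The sets of the final system are the $T$-tuples of base sets. Its elements are the $T$-tuples with a base element in one coordinate $i$ and base sets in the others. A set contains an element if they agree outside $i$ and containment holds at $i$. Each set has $k'$ elements, and each element lies in at most $k$ sets. Two sets meet only if they differ in a single coordinate, and then they share at most $k'/T$ elements. Fixing all coordinates but one gives a \emph{line}, which is a copy of the base system. Every element lies in one line, and every set in $T$ lines.

In the Yes case, number the base partitions by $\mathbb Z_{6^\ell}$, and take the tuples whose numbers sum to zero. They partition every line. In the No case, notice that $N/k'$ is a fraction $6^{-\ell}$ of the number of sets. So, for a family of at most $(L-2)N/k'$ sets, the average of $s$ over the lines is at most $L-2$. Averaging \eqref{eq:uncovered}, the uncovered fraction is at least $1/(qJL)\ge k^{-2}$.
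\end{proof}

The table $R$ has one row for each element. Let $p\in[k^{-8},2k^{-8}]$ be a power of two. To generate a random column, switch each set \emph{on} with probability $p$. Give the value $1$ to all elements of the sets that are on, and a fair random bit to every other element. The entries of any $2k$ rows depend on a bounded number of fair bits. We can therefore draw the bits from a sample space of polynomial size with bounded independence, as in Lemma~\ref{lem:color}, without changing the distribution on any $2k$ rows. The table has one column for each of the $m$ sample points. The budget is $B=(1-p)mN$, and we put $h=\lceil k'/(L-2)\rceil$.

For a cluster $P$, let $a(P)=1-d(P)/m$ be the fraction of columns that are constant on $P$.

\begin{Lemma}
\label{lem:agree}
Let $h\le|P|<2h$. Then $a(P)\le p(1+3k^{-4})$. If $P$ is not contained in a set of the system, then $a(P)\le p(1/2+3k^{-4})$.
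\end{Lemma}
\begin{proof}
Since $|P|\le k$, at most $k^2$ sets meet $P$. According to whether none, one, or at least two of them are on,
\[
a(P)\le2^{1-h}+p\sum_{S:\,S\cap P\ne\emptyset}2^{-|P\setminus S|}+k^4p^2 .
\]
At most one set $S$ has $|P\setminus S|\le h/3$, because two such sets would share at least $h/3>k'/\lambda^2$ elements. This set contributes at most $p$, and at most $p/2$ unless it contains $P$. All the other terms sum to at most $2^{1-h}+pk^22^{-h/3}+2pk^{-4}\le3pk^{-4}$.
\end{proof}

\begin{Theorem}
\label{thm:binary}
There is a constant $c$ such that, for every large enough fixed $k$, it is NP-hard to approximate $k$-MABP within factor $\ln k-c\ln\ln k$.
\end{Theorem}
\begin{proof}
In the Yes case of Lemma~\ref{lem:sets}, use the sets of the partition as clusters. Each has $k'\ge k$ rows and is constant whenever it is on. Hence $\opt_k(R)\le B$.

In the No case, take any clustering of anonymity at least $h$. By Proposition~\ref{prop:split}, we may assume that all clusters have fewer than $2h$ rows. There are at most $N/h\le(L-2)N/k'$ clusters, so at least $N/k^2$ rows lie in clusters that are not contained in a set. By Lemma~\ref{lem:agree},
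\[
\sum_P|P|\,a(P)\le pN\Bigl(1+\frac3{k^4}-\frac1{2k^2}\Bigr)<pN,
\]
so the cost exceeds $B$. Finally, $\lfloor k/(\ln k-c\ln\ln k)\rfloor\ge h$ for a suitable constant $c$, so an algorithm with this factor would distinguish the two cases.
\end{proof}

\end{document}
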